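# A short proof of the detection power of proportion adaptive segment selection

Claude

*Autonomous unpublished manuscript*

## Summary

Proportion adaptive segment selection searches $N$ aligned sequences for short segments on which an unknown fraction of the sequences have a shifted mean. The main theorem of Jeng et al. (2013) states that a segment in the detectable region is missed with polynomially small probability. It assumes a Gaussian model with known noise variance, in which the logarithm of the sequence length and the number of discarded $p$-values grow more slowly than every power of $N$. Under the same assumptions we give a short proof, based on one order statistic, one binomial tail bound and the sign of one quadratic, and we improve the miss probability to $\exp(-N^c)$. The bound holds throughout the detectable region for one-sided $p$-values of the appropriate sign, which are those analysed in the original proof. For the two-sided $p$-values of the original algorithm, it holds except for the weakest common variants of constant magnitude. In that exceptional range we show that the published statement is false whenever the sequences have length at least $\log N$.

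*Some key words:* Chernoff bound; Detection boundary; DNA copy number variant; Higher criticism; Order statistic.

## 1. Introduction

A copy number variant shifts the measured intensity along a short stretch of the genome in the individuals who carry it. When many individuals are measured at the same markers, evidence can be combined across them. The best way to combine it depends on the fraction of carriers, which is unknown. Jeng et al. (2013) addressed this by scanning with a truncated version of the higher criticism statistic of Donoho & Jin (2004). Their main result, Theorem 2, states that the scan finds rare and common variants up to the detection boundary of Cai et al. (2011), with an explicit polynomial bound on the probability of a miss.

The usual way to establish the power of higher criticism goes back to Donoho & Jin (2004): evaluate the standardized empirical process at a well-chosen threshold and apply Chebyshev's inequality. Jeng et al. (2013) use three formulae for the threshold and compute the mean of the process and the error exponent in five cases. They pass from the truncated rank statistic to the empirical process only informally. Consistency has also been proved for general sparse mixtures (Cai & Wu, 2014; Kipnis, 2021) and for penalized scans over many scales (Chan & Walther, 2015).

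The shortest related argument that we know is that of Arias-Castro & Ying (2019), who study an oracle threshold test for sparse location mixtures. Three of our ingredients appear in their paper: the binomial signal-to-noise ratio in their Lemma 1, its reduction to a minimum of two terms in their Proposition 3, and a threshold measured from the mean of the contaminating component, which they use for other tail families in their Proposition 6. Their results for threshold tests give no error rate and do not cover unequal variances, common variants or truncated ranks. Tail bounds for individual order statistics are also a familiar tool in mixture detection; see their Lemma 3 and Laurent et al. (2016).

In this paper we arrange these ingredients so that most of the calculation disappears. First, we bound the statistic by its term at a single deterministic rank. This deals with both truncations at once and removes the need for an empirical process. Second, we use the bound of Chernoff (1952), so that any polynomially growing signal-to-noise ratio yields every polynomial error rate, and the five error exponents need not be derived. Third, we place the threshold at a quantile of the carriers' distribution. One formula then covers all rare variants, however strong, and all common variants of random magnitude. Only common variants of constant magnitude need a second choice, which takes a few lines. The proof uses no earlier result on mixture detection.

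That last case also reveals an error. The algorithm of Jeng et al. (2013) uses two-sided $p$-values, whereas their proof analyses one-sided ones, and for weak common variants of constant magnitude the two behave differently. The theorem as printed therefore cannot be proved in its entirety. We prove it on the whole detectable region for the one-sided statistic. For the two-sided statistic we prove it outside an explicit range of parameters, and disprove it within that range for sequences of length at least $\log N$.

## 2. Statistical model and method

### 2·1. *Model and calibration*

We observe $N$ independent sequences of length $T$. For disjoint intervals $I_1,\ldots,I_q$,

$$
X_{it}=\sum_{k=1}^q A_{ik}1_{\{t\in I_k\}}+Z_{it},\qquad A_{ik}\sim(1-\pi_k)\delta_0+\pi_kN(\mu_k,\tau_k^2), \tag{1}
$$

where $\mu_k\neq0$, $\tau_k\geqslant0$, and the $Z_{it}$ are standard normal variables, independent of each other and of the $A_{ik}$. As in the theory of Jeng et al. (2013), the noise variance is known and equal to one. A sample whose $A_{ik}$ is drawn from the second component is called a carrier.

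Fix a segment $I=I_k$ and drop the index $k$. The sums $Y_i=|I|^{-1/2}\sum_{t\in I}X_{it}$ are independent, with

$$
Y_i\sim(1-\pi)N(0,1)+\pi N(\theta,\sigma^2),\qquad \theta=\mu|I|^{1/2}. \tag{2}
$$

The parameters are calibrated by

$$
\pi=N^{-\beta},\qquad
|\theta|=\begin{cases}(2r\log N)^{1/2},\quad r>0, & 1/2\leqslant\beta<1,\\ N^{-r},\quad r\geqslant0, & 0\leqslant\beta<1/2,\end{cases} \tag{3}
$$

with $(\beta,r,\tau)$ fixed as $N\to\infty$. The variant is called rare if $\beta\geqslant1/2$ and common otherwise.

*Remark* 1. Model (1) gives $\sigma^2=1+|I|\tau^2$, while equation (8) of Jeng et al. (2013) has $\sigma^2=1+\tau^2$. We use only that $\sigma^2\geqslant1+\tau^2$, with $\sigma=1$ when $\tau=0$. Both versions are therefore covered.

### 2·2. *The selection procedure*

For $p$-values with order statistics $P_{(1)}\leqslant\cdots\leqslant P_{(N)}$, and a truncation index $\alpha_0\geqslant1$, let

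$$
V=\max_{\alpha_0\leqslant i\leqslant N/2}\ N^{1/2}\frac{i/N-P_{(i)}}{\{P_{(i)}(1-P_{(i)})\}^{1/2}}. \tag{4}
$$

Write $\phi$ and $\bar\Phi$ for the standard normal density and survival function. The statistic $V_N(I)$ of Jeng et al. (2013) is (4) with the two-sided $p$-values $P_i=2\bar\Phi(|Y_i|)$. Let $V_N^+(I)$ and $V_N^-(I)$ be (4) with $P_i=\bar\Phi(Y_i)$ and $P_i=\bar\Phi(-Y_i)$, respectively, and put $V_N^*(I)=\max\{V_N^+(I),V_N^-(I)\}$.

The procedure computes its statistic on every interval of length at most $L$. The candidate set $\mathbb I^{(1)}$ consists of the intervals on which the statistic exceeds

$$
\lambda_{T,N}=\frac{C_0\log(TL)+2\log\log N}{(2\log\log N)^{1/2}}, \tag{5}
$$

where $C_0>1$ is a constant. Overlapping candidates are then pruned, in such a way that every candidate meets a selected interval. We assume that

$$
|I|\leqslant L\leqslant T,\qquad \log T=o(N^\epsilon),\qquad \alpha_0=o(N^\epsilon)\quad\text{for every }\epsilon>0. \tag{6}
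$$

Thus $I\in\mathbb I^{(1)}$ exactly when its statistic exceeds $\lambda_{T,N}$, and $\lambda_{T,N}=o(N^\epsilon)$ for every $\epsilon>0$.

*Remark* 2. The Appendix of Jeng et al. (2013) replaces $V_N(I)$ by

$$
\sup_t\frac{N^{-1}\sum_i1_{\{Y_i>t\}}-\bar\Phi(t)}{[\bar\Phi(t)\{1-\bar\Phi(t)\}/N]^{1/2}}
$$

and treats $\mu$ as positive. Letting $t$ increase to the $i$th largest observation shows that this supremum is at least $V_N^+(I)$. Our power bound for $V_N^+(I)$ therefore applies to it as well.

## 3. Adaptivity of the selection procedure

### 3·1. *Detection power*

Let $m(\tau)=\min\{(1+\tau^2)/4,\,1/(1+\tau^2)\}$ and

$$
\rho^+(\beta,\tau)=\begin{cases}[1-\{(1+\tau^2)(1-\beta)\}^{1/2}]^2, & 1-m(\tau)<\beta<1,\\ (1-\tau^2)_+(\beta-1/2), & 1/2\leqslant\beta\leqslant1-m(\tau).\end{cases}
$$

The two expressions agree at $\beta=1-m(\tau)$. The detectable region of Jeng et al. (2013) is

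$$
\begin{cases} r>\rho^+(\beta,\tau), & 1/2\leqslant\beta<1,\\ \tau>0\ \text{ or }\ r<1/2-\beta, & 0\leqslant\beta<1/2.\end{cases} \tag{7}
$$

Their Theorem 2 asserts that, under (6) and (7), $\mathrm{pr}(I\in\mathbb I^{(1)})\geqslant1-CN^{-\kappa}\to1$, where $\kappa=\kappa(r,\beta,\tau)$ is given by their five-branch formula (16).

**Theorem 1.** *Assume* (1)–(3), (6) *and* (7). *There is a constant $c>0$, depending only on $(\beta,r,\tau)$, such that for all sufficiently large $N$*

$$
\mathrm{pr}(V\leqslant\lambda_{T,N})\leqslant\exp(-N^c) \tag{8}
$$

*in each of the following cases:*

(i) *$V=V_N^+(I)$ with $\mu>0$, or $V=V_N^-(I)$ with $\mu<0$, and hence $V=V_N^*(I)$ with $\mu$ of either sign;*

(ii) *$V=V_N(I)$, provided that $r<1/4-\beta/2$ in the special case where $\beta<1/2$ and $\tau=0$.*

The proof is in the Appendix. Since $\exp(-N^c)=O(N^{-\kappa})$ for every $\kappa$, the bound (8) contains the rates of Jeng et al. (2013) in all five branches. It also gives convergence to one at $\beta=1/2$, where their exponent is not defined, and for large $r$, where their exponent can be negative.

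The bound is strong enough to treat all segments at once. Suppose that the triples $(\beta_k,r_k,\tau_k)$ range over a fixed finite set and that Theorem 1 applies to every segment. The estimates in the proof are uniform in $|I|$ and $\sigma$, and there are at most $T$ segments. Hence, for some $c>0$ and all large $N$, all segments are candidates with probability at least $1-T\exp(-N^c)$, which tends to one by (6).

### 3·2. *Loss of power with two-sided p-values*

The proviso in Theorem 1(ii) cannot be removed.

**Proposition 1.** *Assume* (1)–(3), *with $\tau=0$, $0\leqslant\beta<1/2$ and $r\geqslant1/4-\beta/2$. If $T\geqslant\log N$, then $\mathrm{pr}\{V_N(I)>\lambda_{T,N}\}\to0$.*

For example, take $\beta=1/4$, $r=1/5$, $\tau=0$ and $T=N^2$, with $L$ and $\alpha_0$ fixed. The published theorem gives a miss probability of order at most $N^{-1/10}$, whereas the miss probability in fact tends to one. Taking absolute values cancels the first-order effect of a small shift. The resulting factor of two in the exponent is known for symmetric mixtures (Cai & Wu, 2014).

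Scanning with $V_N^*$ restores the whole of region (7), by Theorem 1(i), and requires no knowledge of the sign of $\mu$. On an interval without signal, $V_N^+$ and $V_N^-$ each have the same distribution as $V_N$. The change therefore at most doubles the probability that such an interval becomes a candidate.

## Appendix

### *A bound from one order statistic*

**Lemma A1.** *Let $0<u<v\leqslant1/2$, and let $P_1,\ldots,P_N$ be independent variables in $(0,1)$ with $\mathrm{pr}(P_j\leqslant u)\geqslant v$. If*

$$
D=N(v-u)^2/v\geqslant2\alpha_0,
$$

*then the statistic* (4) *satisfies $\mathrm{pr}(V<D^{1/2}/2)\leqslant e^{-D/8}$.*

*Proof.* Put $d=N(v-u)/2$ and $i=\lceil Nu+d\rceil$. Since $d\geqslant D/2\geqslant\alpha_0\geqslant1$, we have $\alpha_0\leqslant i\leqslant Nu+2d=Nv\leqslant N/2$, so the rank $i$ occurs in (4).

Let $S$ be the number of $P_j$ that are at most $u$. If $S\geqslant Nu+d$, then $P_{(i)}\leqslant u$, and the $i$th term of (4) is at least $d/(Nu)^{1/2}\geqslant D^{1/2}/2$. Otherwise $S<Nv-d$. For $t>0$ we have $E(e^{-tS})\leqslant\exp\{Nv(e^{-t}-1)\}\leqslant\exp\{Nv(t^2/2-t)\}$, so Markov's inequality with $t=d/(Nv)$ gives

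$$
\mathrm{pr}(S<Nv-d)\leqslant\exp\{-d^2/(2Nv)\}=e^{-D/8}. \qquad\square
$$

### *Proof of Theorem* 1

By symmetry we may take $\theta>0$ and consider only $V_N^+(I)$ and $V_N(I)$. Suppose that $0<u<g\leqslant1/2$ and that a carrier's $p$-value is at most $u$ with probability at least $g$. A noncarrier's $p$-value is uniform, so Lemma A1 applies with

$$
\Delta=\pi(g-u),\qquad v=u+\Delta\leqslant g,\qquad D=N\Delta^2/(u+\Delta).
$$

It suffices to choose $u$ and $g$ so that $D\geqslant N^{2c}$ for some $c>0$ and all large $N$. Indeed, (6) then gives $D\geqslant2\alpha_0$ and $D^{1/2}/2>\lambda_{T,N}$ for large $N$, and (8) follows from the lemma. Write a carrier's sum as $\theta+\sigma Z$, with $Z$ standard normal.

*Case* 1: $\beta\geqslant1/2$ *or* $\tau>0$. Put $\ell=(2\log N)^{1/2}$, $s=(1+\tau^2)^{1/2}$ and $b=1-\beta$. Let $a=r^{1/2}$ for a rare variant and $a=0$ for a common one, so that $\theta\geqslant a\ell$ and $\sigma\geqslant s$.

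Fix $y>0$. If $Z\geqslant y\ell$, the carrier's sum is at least $(a+sy)\ell$. The bounds $\phi(t+1)\leqslant\bar\Phi(t)\leqslant e^{-t^2/2}/2$, valid for $t\geqslant0$, show that for either kind of $p$-value we may take

$$
u=N^{-(a+sy)^2},\qquad g=\bar\Phi(y\ell)=N^{-y^2+o(1)}.
$$

Since $a>0$ or $s>1$, we have $a+sy>y$. Hence $u=o(g)$ and $\Delta=N^{-\beta-y^2+o(1)}$, so

$$
D\geqslant\tfrac12\min(N\Delta,\,N\Delta^2/u)=N^{\min\{b-y^2,\,h(y)\}+o(1)},\qquad h(y)=(a+sy)^2-2y^2+1-2\beta .
$$

We need $h(y)>0$ for some $y\in(0,b^{1/2})$. By continuity, a point of the closed interval $[0,b^{1/2}]$ will do.

For a common variant, $h(0)=1-2\beta>0$. For a rare variant, $h(b^{1/2})=(a+sb^{1/2})^2-1$, which is positive unless

$$
0<a\leqslant1-sb^{1/2}. \tag{A1}
$$

Suppose that (A1) holds. Then $r\leqslant(1-sb^{1/2})^2$, so the hypothesis $r>\rho^+(\beta,\tau)$ puts $\beta$ in the second branch of $\rho^+$; that is, $b\geqslant\min(s^2/4,\,1/s^2)$. As (A1) also gives $b<1/s^2$, we obtain $s^2/4\leqslant b<1/s^2$. Thus $s\leqslant2b^{1/2}$ and $s^2<2$, and the hypothesis reads $r>(2-s^2)(\beta-1/2)$. At the vertex $y=as/(2-s^2)$ of the quadratic $h$,

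$$
h(y)=2r/(2-s^2)+1-2\beta>0 .
$$

This vertex lies in $[0,b^{1/2}]$, because $as\leqslant s-s^2b^{1/2}\leqslant(2-s^2)b^{1/2}$.

*Case* 2: $\beta<1/2$ *and* $\tau=0$. Here $\sigma=1$ and $\theta=N^{-r}\leqslant1$. Let $j=1$ for $V_N^+(I)$ and $j=2$ for $V_N(I)$, and let $u=j\bar\Phi(1+\theta)$ be the $p$-value of the observation $1+\theta$. A carrier's $p$-value is at most $u$ with probability

$$
g=\bar\Phi(1)\quad(j=1),\qquad g=\bar\Phi(1)+\bar\Phi(1+2\theta)\quad(j=2).
$$

In both cases $g\leqslant2\bar\Phi(1)<1/2$, and $g-u$ is a $j$th difference of $\bar\Phi$ with step $\theta$. By the mean value theorem it equals $\theta\phi(\xi)$ for $j=1$ and $\theta^2\xi\phi(\xi)$ for $j=2$, with $\xi\in[1,3]$. Hence

$$
D\geqslant N\Delta^2\geqslant\phi(3)^2N^{1-2\beta-2jr}.
$$

The exponent is positive when $r<(1/2-\beta)/j$, which is the hypothesis of part (i) for $j=1$ and of part (ii) for $j=2$. $\square$

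### *Proof of Proposition* 1

Let $\mathrm{pr}_0$ denote probability when the $Y_i$ are independent standard normal variables. The likelihood ratio of $|Y_i|$ with respect to $\mathrm{pr}_0$ is $1+\pi\{e^{-\theta^2/2}\cosh(\theta|Y_i|)-1\}$. Since $|\theta|\leqslant1$ and $2\beta+4r\geqslant1$, its second moment under $\mathrm{pr}_0$ is

$$
1+\pi^2\{\cosh(\theta^2)-1\}\leqslant1+\pi^2\theta^4\leqslant1+1/N .
$$

The joint likelihood ratio of $|Y_1|,\ldots,|Y_N|$ therefore has second moment at most $e$. As $V_N(I)$ depends only on these absolute values, the Cauchy–Schwarz inequality gives

$$
\mathrm{pr}\{V_N(I)>\lambda_{T,N}\}\leqslant\big[e\,\mathrm{pr}_0\{V_N(I)>\lambda_{T,N}\}\big]^{1/2}. \tag{A2}
$$

For independent uniform $p$-values, the statistic (4) with $\alpha_0=1$, divided by $(2\log\log N)^{1/2}$, tends to one in probability (Donoho & Jin, 2004, Theorem 1.1). Increasing $\alpha_0$ can only decrease the statistic. Since $T\geqslant\log N$, (5) gives $\lambda_{T,N}\geqslant(3/2)(2\log\log N)^{1/2}$, so the right-hand side of (A2) tends to zero. $\square$
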